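\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Beh}{\mathfrak{B}}
\newcommand{\Sys}{\Sigma_{\ell,n,m}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\stack}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\title{The Kalman criterion decides when linear differential-algebraic
systems are generically controllable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
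\maketitle

\begin{abstract}
Consider real systems $\ddt(Ex)=Ax+Bu$ with $\ell$ equations, $n$ states and
$m$ inputs. Kirchhoff, and then Ilchmann and Kirchhoff, determined for which
$\ell,n,m$ five controllability and three stabilizability concepts are
generic. We give a short proof of this classification, with the corrected
condition $\ell<n+m$ for strong controllability. One matrix inversion reduces
a generic system to an ordinary differential equation, and all eight concepts
are then read off from their definitions. Neither their algebraic
characterizations nor any canonical form is needed.
\end{abstract}

\section*{Nomenclature}

\begin{tabular}{lp{12.5cm}}
$\ell,n,m$ & positive integers\\
$\Sys$ & $:=\R^{\ell\times n}\times\R^{\ell\times n}\times\R^{\ell\times m}$,
identified with $\R^{\ell(2n+m)}$\\
$\FF$ & one of the fields $\R$ and $\CC$\\
$e_i$ & the $i$-th unit vector, of the length required by the context\\
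$N$ & the $n\times n$ shift matrix: $Ne_i=e_{i+1}$ for $i<n$, and $Ne_n=0$\\
$\kappa(F,g)$ & $:=\det[g,Fg,\ldots,F^{n-1}g]$ for $F\in\R^{n\times n}$ and
$g\in\R^n$; thus $\kappa(N,e_1)=1$
\end{tabular}

\section{Introduction}

This note concerns the differential-algebraic equation (DAE)
\begin{equation}\label{eq:DAE}
\ddt(Ex)=Ax+Bu,\qquad (E,A,B)\in\Sys .
\end{equation}
Fix one of the eight concepts in Definitions~\ref{def:cont}
and~\ref{def:stab}, and put
\[
S:=\{(E,A,B)\in\Sys \mid \eqref{eq:DAE}\text{ has this property}\}.
\]
For linear ordinary differential equations (ODEs), controllability is generic
by a theorem of Wonham \cite[Theorem~1.3]{Won85}. For DAEs the answer depends
on the format.

\begin{Theorem}[{\cite[Sections 5 and 6]{Kir20}, \cite{IK21}}]\label{thm:main}
Let $\ell,n,m\geq1$. The set $S$ is generic if, and only if,
\begin{center}
\begin{tabular}{ll}
$\ell\leq n+m$ & for free initializability and for impulse controllability,\\
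$\ell<n+m$ & for complete and for strong controllability,\\
$\ell<n+m$ & for complete and for strong stabilizability,\\
$\ell\neq n+m$ & for controllability and for stabilizability in the
behavioural sense.
\end{tabular}
\end{center}
For each of the five controllability concepts, the complement of $S$ is
generic whenever $S$ is not.
\end{Theorem}

We depart from the letter of Kirchhoff's thesis \cite{Kir20} at two points.
Its condition for strong controllability is erroneous, and we prove the one
from \cite[Theorem~2.3]{IK21}; see Remark~\ref{rem:strong}. Stabilizability in
the behavioural sense is defined as in \cite{IKS23}; see
Remark~\ref{rem:regular}.

Our proof regards \eqref{eq:DAE} as $\ell$ linear equations for the $n+m$
unknowns $(\dot x,u)$. If $\ell=n+m$, then solving them gives an ODE
$\dot x=Fx$. A missing equation leaves room for a scalar input, and
generically this input controls the ODE. A surplus equation forces a scalar
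output to vanish, and generically this output observes the ODE, so that only
the zero solution survives.

The second and third sections contain the two tools, namely an elementary
lemma on polynomials and the single-input Kalman criterion. In the fourth
section we carry out the reduction just described. Theorem~\ref{thm:main} is
deduced from it in the fifth and sixth sections. The seventh section is not
part of this proof. It gives a short argument for the auxiliary results of
\cite{Kir20} on polynomial matrices.

The closest earlier works are \cite{Kir20} and \cite{IK21}. Both start from
the rank characterizations of Berger and Reis \cite{BR13}, which in turn rest
on a normal form under feedback. The thesis then analyses the ranks by means
of resultants of minors, Gaussian elimination with rational functions and the
Hurwitz criterion. We dispense with both stages. Genericity of impulse
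controllability was treated earlier by Belur and Shankar \cite{BS19}, and
Shankar \cite{Sha14} studied generic under- and overdetermined behaviours.

Two of our ingredients are borrowed. Testing a Kalman determinant at a single
system is Wonham's argument. Representing a DAE by an ODE with auxiliary
inputs and vanishing outputs is also a known device; see Chen and Respondek
\cite{CR21} and the related construction of Petreczky and Zhuk \cite{PZ13}. We
are not aware of an earlier proof of Theorem~\ref{thm:main} that combines the
two.

\section{Genericity: definition and two properties}

\begin{Definition}[{Genericity, see \cite[p.~28]{Won85}}]
A set $S\subseteq\FF^\nu$ is \emph{generic} if some nonzero polynomial with
coefficients in $\FF$ vanishes on $\FF^\nu\setminus S$. Equivalently,
$\FF^\nu\setminus S$ lies in a proper algebraic variety.
\end{Definition}

\begin{Lemma}\label{lem:gen}\leavevmode
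\begin{enumerate}
\item[(i)] A generic subset of $\FF^\nu$ meets every nonempty open subset of
$\R^\nu$. In particular, two generic subsets of $\R^\nu$ are never disjoint.
\item[(ii)] Let $\delta$ be a real polynomial and let $f$ be a real polynomial
divided by a power of $\delta$. If the set
$\{z\in\R^\nu\mid\delta(z)\neq0,\ f(z)\neq0\}$ is nonempty, then it is generic.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If a polynomial vanishes on an open subset of $\R^\nu$, then so do all its
partial derivatives, and hence it is zero. For the second claim, note that a
generic subset of $\R^\nu$ contains a nonempty open set $\{p\neq0\}$.

(ii) If $f=p/\delta^i$, then the complement of the set is the zero set of
$\delta p$.
\end{proof}

\section{Ordinary differential systems with one input}

The following lemma is classical. We include its proof, since it is the only
piece of control theory that we use.

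\begin{Lemma}[Kalman criterion]\label{lem:kalman}
Let $F\in\R^{n\times n}$ and $g\in\R^n$ satisfy $\kappa(F,g)\neq0$.
\begin{enumerate}
\item[(i)] If $\eta\in\R^n$ and $\eta^\top e^{Ft}g=0$ for all $t\in[0,1]$,
then $\eta=0$.
\item[(ii)] For all $x^0,x^1\in\R^n$ there is a smooth $v:\R\to\R$ with
support in $(0,1)$ such that the solution of $\dot x=Fx+gv$, $x(0)=x^0$,
satisfies $x(1)=x^1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Differentiation at $t=0$ shows that $\eta$ is orthogonal to the basis
$g,Fg,\ldots,F^{n-1}g$.

(ii) We have $x(1)=e^Fx^0+\int_0^1e^{F(1-t)}g\,v(t)\,\mathrm{d}t$. As $v$
varies, the integrals form a subspace of $\R^n$. Any $\eta$ orthogonal to this
subspace satisfies $\eta^\top e^{F(1-t)}g=0$ on $[0,1]$, so $\eta=0$ by (i).
Hence the subspace is $\R^n$.
\end{proof}

\section{Solutions of generic differential-algebraic systems}

\begin{Definition}[Solution, behaviour]
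A \emph{solution} of \eqref{eq:DAE} is a locally integrable function
$(x,u):\R\to\R^n\times\R^m$ such that $Ex$ is locally absolutely continuous
and \eqref{eq:DAE} holds almost everywhere. Inputs that agree almost
everywhere are identified. The solutions form the \emph{behaviour} $\Beh$.
\end{Definition}

Put $M:=[E,-B]\in\R^{\ell\times(n+m)}$. Choosing $(E,A,B)$ is the same as
choosing $(M,A)$. For locally absolutely continuous $x$, the DAE reads
\begin{equation}\label{eq:M}
M\stack{\dot x}{u}=Ax.
\end{equation}
The next proposition is the core of the proof.

\begin{Proposition}\label{prop:core}
There is a generic set $\Omega\subseteq\Sys$ such that every
$(E,A,B)\in\Omega$ has the following properties.
\begin{enumerate}
\item[(a)] If $\ell<n+m$, then for all $x^0,x^1\in\R^n$ there is a smooth
$(x,u)\in\Beh$ with $x(0)=x^0$ and $x(1)=x^1$. If $x^1=0$, it can be chosen to
vanish on $[1,\infty)$.
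\item[(b)] If $\ell=n+m$, then $M$ is invertible, $E$ is injective and
\[
\Beh=\{t\mapsto(e^{Ft}x^0,Ke^{Ft}x^0)\mid x^0\in\R^n\},
\quad\text{where}\quad \stack{F}{K}:=M^{-1}A,\quad F\in\R^{n\times n}.
\]
\item[(c)] If $\ell>n+m$, then $E$ is injective and $\Beh=\{0\}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Take the matrices $I_{n+m}$ and $\stack{N}{0_{m\times n}}$, and overwrite
their last $\ell$ rows with $M$ and $A$, respectively. Call the results
$\widehat M$ and $\widehat A$. For a scalar function $v$ consider
\begin{equation}\label{eq:padded}
\widehat M\stack{\dot x}{u}=\widehat Ax+e_1v.
\end{equation}
Since $\ell<n+m$, the last $\ell$ rows of \eqref{eq:padded} do not contain
$v$, and they are exactly \eqref{eq:M}. If $\delta:=\det\widehat M\neq0$, then
\eqref{eq:padded} is equivalent to
\[
\dot x=Fx+gv,\quad u=Kx+kv,\qquad\text{where}\quad
\begin{bmatrix}F&g\\K&k\end{bmatrix}:=\widehat M^{-1}[\widehat A,e_1].
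\]
By Cramer's rule, $\kappa(F,g)$ is a polynomial in the entries of $(M,A)$
divided by a power of $\delta$. For the pair $(M,A)$ for which the overwriting
changes nothing, we get $\delta=1$ and $\kappa(F,g)=\kappa(N,e_1)=1$. Hence
\[
\Omega:=\{\delta\neq0,\ \kappa(F,g)\neq0\}
\]
is generic by Lemma~\ref{lem:gen}(ii). On $\Omega$, take $v$ and $x$ from
Lemma~\ref{lem:kalman}(ii) and put $u:=Kx+kv$. This is the required solution.
If $x^1=0$, then $v$, $x$ and $u$ all vanish on $[1,\infty)$.

(b) Let $\Omega:=\{\det M\neq0\}$. On this generic set $E$ is injective,
because its columns are columns of $M$. Applying a left inverse of $E$ to $Ex$
shows that $x$ is locally absolutely continuous for every solution $(x,u)$.
So the DAE is equivalent to \eqref{eq:M}, that is, to $\dot x=Fx$, $u=Kx$.

(c) Now let $[\widehat M,\widehat A]$ consist of the first $n+m$ rows of
$[M,A]$, and let $[\mu^\top,a^\top]$ be the next row. Suppose that
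$\delta:=\det\widehat M\neq0$. The proof of (b), applied to the first $n+m$
equations, shows that $E$ is injective and that every solution satisfies
\[
\stack{\dot x}{u}=\stack{F}{K}x,\qquad\text{where}\quad
\stack{F}{K}:=\widehat M^{-1}\widehat A.
\]
With $h^\top:=a^\top-\mu^\top\widehat M^{-1}\widehat A$, the next equation
becomes $h^\top x=0$. As $x(t)=e^{Ft}x(0)$ is continuous, this means
\begin{equation}\label{eq:output}
x(0)^\top e^{F^\top t}h=0\qquad\text{for all }t\in\R.
\end{equation}
The choice $\widehat M=I_{n+m}$, $\widehat A=\stack{N^\top}{0}$, $\mu=0$,
$a=e_1$ gives $\delta=1$ and $\kappa(F^\top,h)=\kappa(N,e_1)=1$. As in (a), it
follows that
\[
\Omega:=\{\delta\neq0,\ \kappa(F^\top,h)\neq0\}
\]
is generic. On $\Omega$, equation \eqref{eq:output} and
Lemma~\ref{lem:kalman}(i) give $x(0)=0$. Therefore $x=0$ and $u=Kx=0$.
\end{proof}

\section{Controllability of differential-algebraic systems}

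From now on, $\Omega$ denotes the set constructed in the proof of
Proposition~\ref{prop:core}.

\begin{Definition}[{Controllability, see \cite[Definition~2.1]{BR13} and
\cite[Section~5]{Kir20}}]\label{def:cont}
We call \eqref{eq:DAE}
\begin{enumerate}
\item[(C1)] \emph{freely initializable} if every $x^0\in\R^n$ admits a
solution with $x(0)=x^0$;
\item[(C2)] \emph{impulse controllable} if every $x^0\in\R^n$ admits a
solution with $Ex(0)=Ex^0$;
\item[(C3)] \emph{completely controllable} if, for some $T>0$, all
$x^0,x^1\in\R^n$ admit a solution with $x(0)=x^0$ and $x(T)=x^1$;
\item[(C4)] \emph{strongly controllable} if, for some $T>0$, all
$x^0,x^1\in\R^n$ admit a solution with $Ex(0)=Ex^0$ and $Ex(T)=Ex^1$;
\item[(C5)] \emph{controllable in the behavioural sense} if for all
$(x_1,u_1),(x_2,u_2)\in\Beh$ there are $T>0$ and a solution that equals
$(x_1,u_1)$ on $(-\infty,0)$ and $(x_2,u_2)$ on $(T,\infty)$.
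\end{enumerate}
\end{Definition}

\begin{Proposition}\label{prop:cont}
Let $(E,A,B)\in\Omega$. Of the properties (C1)--(C5), the system has all five
if $\ell<n+m$, exactly (C1) and (C2) if $\ell=n+m$, and exactly (C5) if
$\ell>n+m$.
\end{Proposition}

\begin{proof}
We go through the cases of Proposition~\ref{prop:core}.

\emph{Case $\ell<n+m$.} Part (a) gives (C1)--(C4), with $T=1$. For (C5), fill
the interval $[0,1]$ with a smooth solution that leads from $x_1(0)$ to
$x_2(1)$. For the resulting function $(x,u)$, the three pieces of $Ex$ match
at $0$ and at $1$. Hence $Ex$ is locally absolutely continuous and
$(x,u)\in\Beh$.

\emph{Case $\ell=n+m$.} Part (b) gives (C1) and (C2). It also shows that a
solution with $Ex(t)=0$ for a single $t$ vanishes identically. Since $E$ is
injective, (C3) and (C4) fail for $x^0\neq0=x^1$, and (C5) fails for
$(x_1,u_1)\neq0=(x_2,u_2)$.

\emph{Case $\ell>n+m$.} Here $\Beh=\{0\}$, so (C5) holds. Each of (C1)--(C4)
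requires a solution with $Ex(0)=Ee_1\neq0$ and therefore fails.
\end{proof}

Thus, for each of the five concepts, the generic set $\Omega$ lies either in
$S$ or in its complement. In the second case $S$ is not generic, by
Lemma~\ref{lem:gen}(i). This proves all statements of Theorem~\ref{thm:main}
on controllability.

\begin{Remark}\label{rem:strong}
According to \cite[Proposition~5.17]{Kir20}, strong controllability is generic
only if $n\leq\ell\leq m$, or $\ell<n$ and $2\ell\leq n+m$. This is false for
$\ell=n=2$, $m=1$: there complete controllability is generic, also by
\cite[Proposition~5.11]{Kir20}, and it implies strong controllability. The
cause is that the criterion quoted in \cite[Lemma~5.16]{Kir20} has $[AZ,B]$ in
place of $[E,AZ,B]$. The corresponding omission in the survey of Berger and
Reis is pointed out in \cite[proof of Proposition~2.1]{IKS23}.
\end{Remark}

\section{Stabilizability of differential-algebraic systems}

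We write $w\to0$ if
$\operatorname{ess\,sup}_{\tau\geq t}\|w(\tau)\|$ tends to $0$ as
$t\to\infty$.

\begin{Definition}[{Stabilizability, see \cite[Definition~2.1]{BR13} and
\cite[Proposition~2.2]{IKS23}}]\label{def:stab}
We call \eqref{eq:DAE}
\begin{enumerate}
\item[(S1)] \emph{completely stabilizable} if every $x^0\in\R^n$ admits a
solution with $x(0)=x^0$ and $x\to0$;
\item[(S2)] \emph{strongly stabilizable} if every $x^0\in\R^n$ admits a
solution with $Ex(0)=Ex^0$ and $Ex\to0$;
\item[(S3)] \emph{stabilizable in the behavioural sense} if every
$(x_1,u_1)\in\Beh$ agrees on $(-\infty,0)$ with a solution $(x,u)\to0$.
\end{enumerate}
\end{Definition}

\begin{Proposition}\label{prop:stab}
Each of (S1) and (S2) holds on a generic set if, and only if, $\ell<n+m$.
Property (S3) holds on a generic set if, and only if, $\ell\neq n+m$.
\end{Proposition}

\begin{proof}
Let $(E,A,B)\in\Omega$.

\emph{Case $\ell<n+m$.} Proposition~\ref{prop:core}(a) with $x^1=0$ gives (S1)
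and (S2). Property (C5) with $(x_2,u_2)=0$ gives (S3).

\emph{Case $\ell=n+m$.} By Proposition~\ref{prop:core}(b), a solution is
determined by $Ex(0)$, and also by its past. Since $E$ is injective, each of
(S1)--(S3) therefore forces $e^{Ft}x^0\to0$ for all $x^0$. This is impossible
if $\tr F>0$, because $\det e^{Ft}=e^{t\tr F}$. The set
$\{\det M\neq0,\ \tr F>0\}$ is open, and it contains the system with
$M=I_{n+m}$ and $A=\stack{I_n}{0}$. By Lemma~\ref{lem:gen}(i), none of the
three properties is generic.

\emph{Case $\ell>n+m$.} Since $\Beh=\{0\}$, (S3) holds. Both (S1) and (S2)
imply (C2), so they fail on all of $\Omega$ and are not generic.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{Remark}\label{rem:regular}
In \cite[Definition~6.9]{Kir20} the solution $(x,u)$ in (S3) is also required
to lie in $\mathcal W^{1,1}_{\mathrm{loc}}$ on $\R$. As it must reproduce an
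arbitrary past, this can only be demanded on $(0,\infty)$; otherwise even
$\dot x=u$ would not be stabilizable. With the demand on $(0,\infty)$,
Proposition~\ref{prop:stab} remains true. Indeed, the solutions constructed
above are smooth there, and the negative statement only becomes weaker.
\end{Remark}

\section{Rank properties}

Our proof has bypassed the results on polynomial block matrices in
\cite[Propositions~3.9, 3.14 and~3.16]{Kir20}. As their genericity statements
are of independent interest, we recover them by a standard count of
parameters. For complex matrices with a common degree bound, finer information
is available; see \cite[Theorem~3.3]{DD16}.

Fix integers $r,c\geq1$ and $\gamma_{ij}\geq0$. The matrices
$P\in\FF[s]^{r\times c}$ with $\deg P_{ij}\leq\gamma_{ij}$ for all $i,j$ form
a vector space, which we identify with $\FF^\nu$ through the coefficients.
Bounds that are constant on blocks are a special case.

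\begin{Proposition}
Let $d\geq0$ be an integer, and let $\Lambda$ be $\CC$ or the closed right
half-plane.
\begin{enumerate}
\item[(i)] The set $\{P\mid\rk_{\FF(s)}P\geq d\}$ is generic if, and only if,
$d\leq\min\{r,c\}$.
\item[(ii)] The set
$\{P\mid\rk P(\lambda)\geq d\text{ for all }\lambda\in\Lambda\}$ is generic
if, and only if, $d\leq\min\{r,c\}$ and, in the case $d=r=c$, all
$\gamma_{ij}$ are zero.
\end{enumerate}
\end{Proposition}

\begin{proof}
We may assume $1\leq d\leq\min\{r,c\}$, since otherwise both sets are empty or
the whole space. The leading $d\times d$ minor of $P(0)$ is a nonzero
polynomial on $\FF^\nu$. This proves (i), and also (ii) if all $\gamma_{ij}$
are zero. Two cases of (ii) remain.

\emph{Case $d<\max\{r,c\}$.} After transposing if necessary and passing to a
submatrix, we may assume $(r,c)=(d+1,d)$. If $\rk P(\lambda)<d$, then
$P(\lambda)w=0$ for some $w\in\CC^d$ with an entry $w_j=1$. This equation
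expresses the $d+1$ constant coefficients of the $j$-th column as integer
polynomials in the other $\nu-d-1$ coefficients, in $\lambda$, and in the
$d-1$ numbers $w_i$, $i\neq j$. These are $\nu-1$ quantities. So $P$ lies in
the image of a polynomial map $\Phi_j:\CC^{\nu-1}\to\CC^\nu$, which has
integer coefficients and depends only on $j$. Any $\nu$ rational polynomials
in $\nu-1$ variables are algebraically dependent over $\mathbb{Q}$. Hence
$p_j\circ\Phi_j=0$ for some nonzero polynomial $p_j$ with rational
coefficients. The product $p_1\cdots p_d$ vanishes on the complement of the
set in (ii).

\emph{Case $d=r=c$ and some $\gamma_{ij}\geq1$.} Permute rows and columns so
that $\gamma_{11}\geq1$. The real $P$ with $\det P(0)<0<\det P(2)$ form an
open subset of $\R^\nu$, which contains
$\operatorname{diag}(s-1,1,\ldots,1)$. Each of them is singular at some
$\lambda\in(0,2)$. By Lemma~\ref{lem:gen}(i), the set in (ii) is not generic.
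\end{proof}

\section{Outlook}

Proposition~\ref{prop:core} uses that all entries of $(E,A,B)$ vary freely. It
therefore does not cover the results on relative genericity under a bound on
$\rk E$ \cite{IK23} or for port-Hamiltonian systems \cite{IKS23}. In such a
class $[E,-B]$ may never have full rank, or our test systems may be excluded.
It would be interesting to see how much of the argument can be adapted to
these classes.

\end{document}
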